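# Optimal Voting in Committee Elections with Capped Ballots Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benhaim, Hemenway Falk and Tsoukalas model the election of a blockchain committee as an approval vote among voters with private Gaussian signals. They argue from numerical evidence that optimal strategies are intractable, and give a condition under which simple strategies succeed. We determine how hard the problem is when each ballot holds at most $t$ approvals, for any fixed $t\ge1$, the committee size $k$ is part of the input, and noise may depend on both the voter and the candidate. It is NEXP-complete to distinguish elections in which some strategy profile elects an honest committee with probability at least $1-2^{-\sqrt k}$ from those in which none does so with probability above $2^{-\sqrt k}$. Hardness needs only independent fair-coin types and two noise levels. Thus, unconditionally, no deterministic polynomial-time test recognizes the elections that can be made secure. In the same setting, near-optimal strategies always have polynomial-size circuits if and only if $\mathrm{NEXP}\subset\mathrm{P/poly}$.

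## 1 Introduction

Many blockchains let token holders elect the committee that certifies blocks. The chain is safe if two thirds of that committee is honest, but each voter knows only a little about the candidates. Security therefore depends on how well the ballots combine this scattered knowledge.

Benhaim, Hemenway Falk and Tsoukalas (2023), henceforth BHT, study this problem. They find the optimal strategy when there is one voter or when signals are pooled. For private signals, their plots show an objective with many local optima, and they describe its maximization as intractable. Their main theorem avoids the maximization. If enough honest candidates have a uniform advantage in approval probability over the malicious ones, failure becomes exponentially unlikely as the electorate grows.

That condition need not hold when different voters know different candidates and ballots are short. Both features belong to their model, and short ballots are common in practice: they report a cap of 30 on EOS and of one on most Cosmos-based chains.

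### Research Questions

How far can these results be extended? Can the sufficient condition be replaced by an efficiently checkable one that is also roughly necessary? Can the optimal success probability be approximated? If some strategies work, must simple ones work too?

### Summary of Model

We use the model of BHT. Candidates are independently honest or malicious. Each voter receives a Gaussian signal about each candidate, with a publicly known noise level, and approves at most $t$ candidates. The $k$ highest scores win, and all voters want two thirds of the winners to be honest. The cap $t$ is fixed, while $k$ and the noise levels are part of the input.

### Summary of Results

In this setting the first two questions have negative answers. Theorem 1 shows that it is NEXP-complete to tell whether the best success probability is close to one or close to zero. The resulting time lower bound uses no complexity assumption (Corollary 1). Theorem 2 shows that the problem is still NP-hard when the attainable share of honest seats differs from $2/3$ by a constant.

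For the third question, we count every strategy with a polynomial-size circuit as simple. Theorem 3 shows that such strategies always suffice if and only if $\mathrm{NEXP}\subset\mathrm{P/poly}$, an inclusion generally believed to be false.

The voters in our hard elections have enough information. All of these elections become secure under an explicit profile once the cap is lifted (Proposition 4).

## 2 Literature Review

Common-interest voting with private signals is usually analyzed through the profile that maximizes the common payoff, which is an equilibrium (McLennan 1998). Ahn and Oliveros (2016) compare approval voting with scoring rules in this way. Allouche et al. (2022) study multiwinner approval voting with a prescribed noise model for ballots. For Bayesian agents who observe each other over several rounds, Hązła et al. (2019) prove PSPACE-hardness. Our voters act once and simultaneously.

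Team decision problems given by tables are NP-hard (Papadimitriou and Tsitsiklis 1982). So is decentralized detection with conditionally dependent observations (Tsitsiklis and Athans 1985). NEXP-hardness is known for dependency quantified formulas (Peterson et al. 2001) and their stochastic version (Lee and Jiang 2021). It is also known for decentralized Markov decision processes, exactly and approximately (Bernstein et al. 2002, Rabinovich et al. 2003), and for games with partly shared randomness (Brice et al. 2026). These are the closest earlier results. In each, the input specifies a payoff or transition rule in which a verifier can be written. In an election the payoff rule is fixed, so we must encode the verifier in the pattern of who knows whom.

Several ingredients are borrowed. Our coverage game is a private-information relative of the games of Gairing (2009) and Ferguson et al. (2023). Papadimitriou et al. (2024) prove PSPACE-hardness of online stochastic matching with a gadget in which a variable occupies one of two resources and a rarely arriving clause wants the other. We adapt that gadget. Checking a proof through a routing network follows Polishchuk and Spielman (1994) and Dinur and Meir (2011). The quadratic penalty for an AND gate is due to Rosenberg (1975).

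We know of no earlier complexity lower bound for the BHT model.

## 3 Preliminaries

NEXP is nondeterministic time $2^{\mathrm{poly}}$, P/poly is the class of languages with polynomial-size circuits, and MA is the class with polynomial-length proofs checkable in randomized polynomial time. We use five published results.

**Fact 1** (Babai et al. 1991, Arora et al. 1998). Every $\mathcal L\in\mathrm{NEXP}$ has a polynomial-time verifier of the following form. From the input $X$ and a random string $\rho$, it computes polynomially many addresses, reads those bits of an exponentially long proof, and decides. If $X\in\mathcal L$, some proof is always accepted. Otherwise every proof is accepted with probability at most $1/2$.

**Fact 2** (Beneš 1965). Let $(\kappa_1,\dots,\kappa_{2a-1})=(1,2,\dots,a,\dots,2,1)$. Every permutation of $\{0,1\}^a$ equals $\pi_{2a-1}\circ\dots\circ\pi_1$, where $\pi_\tau$ is a permutation that changes only coordinate $\kappa_\tau$.

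**Fact 3** (Papadimitriou and Yannakakis 1991, Arora et al. 1998). There are constants $\Gamma$ and $\epsilon>0$ for which the following is NP-hard. Given $P_0$ and $T$ clauses of at most two literals, with each variable in at most $\Gamma$ clauses, distinguish whether the least possible number of violated clauses is at most $P_0$ or at least $P_0+\epsilon T$.

**Fact 4** (Impagliazzo et al. 2002, Williams 2013). $\mathrm{NEXP}\subset\mathrm{P/poly}$ if and only if $\mathrm{NEXP}=\mathrm{MA}$. In that case, for every exponential-time verifier, each input with an accepted witness has one that is the truth table of a polynomial-size circuit.

**Fact 5** (McDiarmid 1989). If $F$ is a function of independent variables and changing the $i$th changes $F$ by at most $c_i$, then $\Pr[F\ge\mathbb EF+w]\le\exp(-2w^2/\sum_ic_i^2)$ for $w>0$.

## 4 Model

**Definition 1 (Election).** An election $\mathcal E$ with cap $t$ has $m$ candidates, $n$ voters and $k\le m$ seats.

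- Candidate $j$ is honest ($x_j=1$) with probability $p_j$ and malicious ($x_j=0$) otherwise, independently of the others.
- Voter $i$ privately observes $s_{ij}=x_j+\sigma_{ij}Z_{ij}$ for every $j$, where the $Z_{ij}$ are independent standard normals.
- Each voter approves at most $t$ candidates. The committee $\mathbb T$ consists of the $k$ highest scores. Ties, including ties at score zero, favor malicious candidates.

The election *succeeds* if at least $2k/3$ members of $\mathbb T$ are honest.

This is the up-to-$t$-vote, $k$-winner system of BHT, with base signals normalized to $0$ and $1$. The parameters $p_j$ and $\sigma_{ij}>0$ are public rationals, and $|\mathcal E|$ is the length of the description of $\mathcal E$.

**Definition 2 (Strategies).** A strategy is a possibly randomized map from a voter's signals to her ballot. A profile assigns a strategy to each voter. $\mathrm{OPT}(\mathcal E)$ is the supremum of the success probability over all profiles.

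**Definition 3 (Two-Level Election).** An election is *two-level* if every $p_j$ is $1/2$ and every $\sigma_{ij}$ is either $1/(mn)$, a *sharp* signal, or $mn$, a *vague* signal.

## 5 Analysis

The reduction has three steps, all proved in the Appendix.

1. **Section 5.1** turns a problem in NEXP into the minimization of a quadratic penalty by agents who each see some fair coins.
2. **Section 5.2** expresses that penalty through the number of honest candidates who receive a vote.
3. **Section 5.3** turns a small gap in that number into almost certain success or failure.

### 5.1 Penalty Systems

**Definition 4 (Penalty System).** A penalty system has independent fair coins $u_1,\dots,u_d\in\{0,1\}$ and Boolean variables. Each variable $y$ comes with a set $D_y$ of coins. A *solution* $f$ makes each $y$ a function of the coins in $D_y$. A *literal* is $y$ or $\bar y=1-y$.

The *penalty* $P$ is a sum of $T\ge1$ terms, with repetition allowed. Each term is either a product $\ell\ell'$ of literals of distinct variables, or a product $u\ell$ of a coin and a literal. The *degree* $\Gamma$ is the largest number of terms containing one variable or one coin.

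Given $P_0\in[0,T]$ and $\epsilon\in(0,1]$, call the system *good* if $\min_f\mathbb EP\le P_0$, and *bad* if $\min_f\mathbb EP\ge P_0+\epsilon T$.

**Proposition 1 (Hardness of Penalty Systems).** For every $\mathcal L\in\mathrm{NEXP}$, a polynomial-time algorithm maps each input $X$ to a penalty system and rationals $P_0,\epsilon$, with $1/\epsilon\le\mathrm{poly}(|X|)$. The system is good if $X\in\mathcal L$ and bad otherwise.

The inverse-polynomial gap matters. A direct reduction from dependency quantified formulas gives only an exponentially small gap, which Section 5.3 could not amplify.

### 5.2 The Coverage Game

**Definition 5 (Coverage Game).** A coverage game $G$ has $n_0$ voters and $m_0$ candidates, each honest independently with probability $1/2$. Voter $i$ knows the types in a set $K_i$ and picks at most $t$ members of $K_i$. The *coverage* is the number of honest candidates picked at least once. Its largest possible expectation is $\mathrm{val}(G)$.

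**Proposition 2 (From Penalties to Coverage).** Fix $t\ge1$. From a penalty system and $P_0,\epsilon$, one can construct a coverage game $G$ and rationals $v\ge\zeta>0$, in time polynomial in the input size and $1/\epsilon$, such that:

1. $\mathrm{val}(G)\ge v+\zeta$ if the system is good, and $\mathrm{val}(G)\le v-\zeta$ if it is bad.
2. $\zeta=\Omega(T\epsilon^2/\Gamma)$ and $m_0=O(d+T\log(2\Gamma/\epsilon))$, with constants depending only on $t$.
3. Every candidate is known to some voter, and $v+\zeta\le m_0/2$.

Coins are represented by the types of certain candidates. The difficulty is that a voter who sees such a candidate can also vote for it, and might prefer this to her intended role. We assign other voters to cover these candidates most of the time, so that a further vote for one has a small, known value. We then give each observer private options of exactly that value.

### 5.3 From Coverage to Elections

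**Proposition 3 (Amplification).** Let $G$ be a coverage game with cap $t$, let $v\ge\zeta>0$ be rational, and put $\alpha=\zeta/(27v)$. In time polynomial in the input size, $v$ and $1/\zeta$, one can construct a two-level election with cap $t$, $k\ge10^6$ and $n\ge k^2$ such that:

1. If $\mathrm{val}(G)\ge v+\zeta$, some profile seats at least $(\frac23+\alpha)k$ honest members with probability at least $1-2^{-\sqrt k}$.
2. If $\mathrm{val}(G)\le v-\zeta$, every profile seats at least $(\frac23-\alpha)k$ honest members with probability at most $2^{-\sqrt k}$.

The profile in part 1 has the monotonicity that BHT ask of strategies: raising a candidate's signal never withdraws a vote from that candidate. Part 2 covers all strategies.

### 5.4 Intractability (Main Result)

**Theorem 1 (NEXP-Completeness).** Fix $t\ge1$. Given an election with cap $t$ and $k\ge4$, it is NEXP-complete to distinguish
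$$\mathrm{OPT}\ge1-2^{-\sqrt k}\qquad\text{from}\qquad\mathrm{OPT}\le2^{-\sqrt k}.$$
Hardness holds for two-level elections with $n\ge k^2$.

**Corollary 1.** For each fixed $t\ge1$ there is $c>0$ such that no deterministic algorithm running in time $O(2^{|\mathcal E|^c})$ estimates $\mathrm{OPT}$ within additive error $0.49$ on all elections with cap $t$.

In the elections behind Theorem 1, the margin $\alpha$ is inverse polynomial. A constant margin still leaves a hard problem.

**Theorem 2 (Constant Margin).** For each fixed $t\ge1$ there is a constant $\alpha>0$ such that, for two-level elections with cap $t$, it is NP-hard to distinguish the two conclusions of Proposition 3.

### 5.5 Can Good Strategies Be Simple?

A *circuit strategy* fixes a precision $q$, clips each signal to $[-2^q,2^q]$, rounds it down to a multiple of $2^{-q}$, and computes the ballot by a Boolean circuit. The *size* of a profile of such strategies is its total number of input bits and gates. The circuits may be tailored to the election and the voter, and may be arbitrarily hard to find.

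**Theorem 3 (Simple Strategies).** Fix $t\ge1$. The following are equivalent.

(a) $\mathrm{NEXP}\subset\mathrm{P/poly}$.

(b) Every election with cap $t$ has a profile of size $\mathrm{poly}(|\mathcal E|)$ that succeeds with probability at least $\mathrm{OPT}-2^{-|\mathcal E|}$.

(c) Every two-level election with cap $t$ and $\mathrm{OPT}\ge0.99$ has a profile of size $\mathrm{poly}(|\mathcal E|)$ that succeeds with probability at least $0.01$.

## 6 Comparison with Pooled Signals and Uncapped Ballots

With pooled signals, BHT show that the best committee consists of the $k$ highest posteriors. Voters can elect it under any cap with $nt\ge k$ by dividing the list among themselves. Pooling therefore reduces the task to sorting.

Lifting the cap also removes the difficulty from our instances.

**Proposition 4 (Lifting the Cap).** Take any election constructed in the proof of Theorem 1 or 2, on either side of the gap, and remove the cap. Let each voter approve all candidates whose sharp signal exceeds $1/2$, and let the voters with no sharp signals cast suitable fixed ballots. This profile succeeds with probability at least $1-2^{-\sqrt k}$.

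So the hard part of these elections is deciding who should spend a scarce vote on which candidate.

## 7 Discussion and Conclusion

For capped ballots and general noise levels, the exact solutions of BHT have no efficient extension to private signals. Their sufficient condition for success likewise cannot be sharpened into a polynomial-time characterization. Three limitations remain.

**Worst-case instances.** Our elections have large committees, a prior below $2/3$, and carefully arranged information. The results say nothing about a particular 21-seat chain, or about electorates in which all signals are equally precise.

**Long ballots.** We do not determine the complexity of optimal voting when $t\ge k$. Proposition 4 shows that our construction does not carry over to uncapped ballots.

**Constant margins.** With a constant margin we prove only NP-hardness. Whether that problem is NEXP-hard is open.

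## References

Ahn D, Oliveros S (2016) Approval voting and scoring rules with common values. *J. Econom. Theory* 166.

Allouche T, Lang J, Yger F (2022) Multi-winner approval voting goes epistemic. arXiv:2201.06655.

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *J. ACM* 45.

Babai L, Fortnow L, Lund C (1991) Non-deterministic exponential time has two-prover interactive protocols. *Comput. Complexity* 1.

Beneš V (1965) *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.

Benhaim A, Hemenway Falk B, Tsoukalas G (2023) Scaling blockchains: Can committee-based consensus help? *Management Sci.* 69. arXiv:2110.08673.

Bernstein D, Givan R, Immerman N, Zilberstein S (2002) The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.* 27.

Brice L, Henzinger T, Thejaswini K (2026) Dicey games: Shared sources of randomness in distributed systems. arXiv:2601.18303.

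Dinur I, Meir O (2011) Derandomized parallel repetition via structured PCPs. *Comput. Complexity* 20.

Ferguson B, Paccagnan D, Marden J (2023) The cost of informing decision-makers in multi-agent maximum coverage problems with random resource values. arXiv:2306.12603.

Gairing M (2009) Covering games: Approximation through non-cooperation. *WINE*.

Hązła J, Jadbabaie A, Mossel E, Rahimian M (2019) Reasoning in Bayesian opinion exchange networks is PSPACE-hard. *COLT*.

Impagliazzo R, Kabanets V, Wigderson A (2002) In search of an easy witness. *J. Comput. System Sci.* 65.

Lee N-Z, Jiang J-H (2021) Dependency stochastic Boolean satisfiability. *AAAI*. arXiv:1911.04112.

McDiarmid C (1989) On the method of bounded differences. *Surveys in Combinatorics*.

McLennan A (1998) Consequences of the Condorcet jury theorem for beneficial information aggregation by rational agents. *Amer. Political Sci. Rev.* 92.

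Papadimitriou C, Pollner T, Saberi A, Wajc D (2024) Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *Math. Oper. Res.* 49.

Papadimitriou C, Tsitsiklis J (1982) On the complexity of designing distributed protocols. *Inform. Control* 53.

Papadimitriou C, Yannakakis M (1991) Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43.

Peterson G, Reif J, Azhar S (2001) Lower bounds for multiplayer noncooperative games of incomplete information. *Comput. Math. Appl.* 41.

Polishchuk A, Spielman D (1994) Nearly-linear size holographic proofs. *STOC*.

Rabinovich Z, Goldman C, Rosenschein J (2003) The complexity of multiagent systems: The price of silence. *AAMAS*.

Rosenberg I (1975) Reduction of bivalent maximization to the quadratic case. *Cahiers Centre Études Rech. Opér.* 17.

Tsitsiklis J, Athans M (1985) On the complexity of decentralized decision making and detection problems. *IEEE Trans. Automat. Control* 30.

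Williams R (2013) Improving exhaustive search implies superpolynomial lower bounds. *SIAM J. Comput.* 42.

## Appendix: Proofs

### A.1 Proof of Proposition 1

We first build a Boolean test on coins and variables, and then convert it to a penalty.

**The test.** Take the verifier of Fact 1, and pad its number of queries $c$ to a power of two. A *position* $z=(\rho,j)\in\{0,1\}^a$ is a random string together with a query number. Let $\mathrm{addr}(z)$ be the address queried. A *record* is a pair (address, bit). It *agrees* with a proof if the proof has that bit at that address.

Put $R=2a-1$ and take $a+R$ coins. The first $a$ form $z^0$. For $1\le\tau\le R$, obtain $z^\tau$ from $z^{\tau-1}$ by replacing coordinate $\kappa_\tau$ with a fresh coin. Each $z^\tau$ is uniform. The variables are the bits of the following objects:

- Answers $A(\rho)\in\{0,1\}^c$, depending on the $\rho$-part of $z^0$. Write $W_0(\rho,j)=(\mathrm{addr}(\rho,j),A(\rho)_j)$.
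- For $1\le\tau\le R$, a record $W_\tau(z^\tau)$, and a switch bit $\lambda_\tau$ depending on the $a-1$ coins common to $z^{\tau-1}$ and $z^\tau$.
- For $0\le i\le a$, a record $Q_i$ depending on the first $i$ bits of $z^R$. These functions label the nodes of a binary tree of depth $a$.

Let $\pi_\tau$ flip coordinate $\kappa_\tau$ when $\lambda_\tau=1$. It is a permutation of $\{0,1\}^a$, because $\lambda_\tau$ ignores that coordinate. The test is the conjunction of three conditions:

1. The verifier accepts the answers $A(\rho)$.
2. For each $\tau$, if $z^\tau=\pi_\tau(z^{\tau-1})$, then $W_\tau(z^\tau)=W_{\tau-1}(z^{\tau-1})$.
3. For some $i$ we have $Q_i=W_R(z^R)$, and for every $i'<i$ the address of $W_R(z^R)$ is smaller than that of $Q_{i'}$ if $z^R_{i'+1}=0$, and larger if $z^R_{i'+1}=1$.

This is a polynomial-size circuit in the coins and the values of the variables.

**If $X\in\mathcal L$, some solution always passes.** Let $A$ follow a proof that is always accepted. By Fact 2, choose the switches so that $\pi_R\circ\dots\circ\pi_1$ sorts the records $W_0(z)$ by address, with positions in lexicographic order. Put $W_\tau=W_{\tau-1}\circ\pi_\tau^{-1}$. Conditions 1 and 2 then hold.

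Label each leaf with its record under $W_R$, and each internal node with the record of the last leaf in its left subtree. Given $z^R$, let $i$ be the first depth at which its path meets the address of $W_R(z^R)$. The bits there are equal, since all records agree with one proof. The earlier comparisons hold because the leaves are sorted. So condition 3 holds.

**If $X\notin\mathcal L$, every solution fails often.** Suppose a solution fails with probability $\varphi$. Define a proof $\Pi$ by binary search in its tree. To look up an address, start at the root. Return the node's bit if its address matches, go left if the sought address is smaller, and go right if it is larger. Return $0$ if no match is found.

By condition 3, $W_R(z)$ agrees with $\Pi$ for all but a fraction $\varphi$ of positions. Given $z^{\tau-1}$, the hypothesis of condition 2 holds with probability $1/2$. Hence $W_\tau(\pi_\tau z)\ne W_{\tau-1}(z)$ for at most a fraction $2\varphi$ of positions. Since each $\pi_\tau$ is a permutation, $W_0(z)$ agrees with $\Pi$ for all but a fraction $(2R+1)\varphi$ of positions.

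Thus $A(\rho)$ differs from the answers of $\Pi$ with probability at most $c(2R+1)\varphi$. The verifier rejects $\Pi$ with probability at least $1/2$, so
$$\tfrac12\le\varphi+c(2R+1)\varphi\le4ac\,\varphi .$$

**The penalty.** Write the test with $J$ two-input AND gates and negations on wires. Add a variable $y_u$ for each coin $u$ and a variable for each gate, all allowed to depend on every coin. Feed the circuit $y_u$ in place of $u$. With $\ell_{\rm out}$ the output literal, set
$$P=\sum_u(2u\bar y_u+y_u)+\sum_{\text{gates }o=\ell\wedge\ell'}(\ell\ell'+2o\bar\ell+2o\bar\ell'+\bar o)+\bar\ell_{\rm out}.$$
The summand for $u$ equals $u+\mathbf 1[y_u\ne u]$. The summand for a gate equals $1$ if $o=\ell\ell'$, and is at least $2$ otherwise. Therefore
$$P\ge\sum_uu+J+\mathbf 1[\text{the test fails}],$$
with equality when the added variables take their correct values.

A product of two literals of one variable is zero or a single literal. Drop the zeros, and replace each single literal $\ell$ by $\ell y'+\ell\bar y'$ for a fresh variable $y'$. Then $P$ has the form of Definition 4. Take $P_0=d/2+J$ and $\epsilon=1/(8acT)$. ∎

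### A.2 Proof of Proposition 2

Discard variables that occur in no term, leaving at most $2T$. Put
$$\gamma=2^{-t},\qquad\delta=4^{-t},\qquad g=\gamma-\delta,\qquad\eta^*=\frac{g\epsilon\delta^2}{16t\Gamma}.$$
Let $M\ge2t$ be the least integer with $\eta:=\Pr[\mathrm{Bin}(M,\frac12)<t]\le\eta^*$. This probability is at least $1/4$ at $M=2t$, and it falls by at most half when $M$ increases by one. So $M>2t$, $\eta\ge\eta^*/2$, and $M=O(\log(2\Gamma/\epsilon))$. Put
$$\eta_1=\Pr[\mathrm{Bin}(M,\tfrac12)=t-1]\ge\eta/t,\qquad\beta=\eta_1g/4,\qquad\zeta=\beta\epsilon T/4 .$$

**Construction.** The candidates form disjoint groups of three kinds. A group is *full* if all its members are honest.

- A *block* has $2t+1$ candidates, one of which is its *head*. Each coin $u$ has a block, and the type of its head is the value of $u$.
- Each variable $y$ has a *cell* of $t+1$ candidates, two of which are named $e_y$ and $e_{\bar y}$.
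- A *pool* has $M$ candidates.

There are also three kinds of voters. Each setter and each checker has $2M$ *spare* blocks of her own.

| Voter | Candidates she knows |
|---|---|
| Two *keepers* per block | The block |
| One *setter* per variable $y$ | The cell of $y$, the heads for the coins in $D_y$, and her spare heads |
| A *checker* | Her own pool, the heads for all coins, her spare heads, and her *targets* |

A target is either a literal $\ell$, meaning the candidate $e_\ell$, or a coin $u$, meaning its whole block. The checkers are created as follows.

- A term $\ell\ell'$ gets three checkers, with target sets $\{\ell,\ell'\}$, $\{\bar\ell\}$ and $\{\bar\ell'\}$.
- A term $u\ell$ gets $1/(2\delta)$ pairs of checkers, with target sets $\{u,\ell\}$ and $\{\bar\ell\}$.

Each term has between $2$ and $1/\delta$ checkers. So at most $\Gamma/\delta$ checkers target any one cell or block.

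**Credits.** Give each setter and checker one *credit* for each of the following:

- an honest candidate she picks in her own cell or pool;
- a full block in which she picks at least one candidate;
- (checkers only) an honest $e_\ell$ that she picks and its setter does not.

The two keepers of a block cannot cover it when it is full. So for every profile and every realization,
$$\text{coverage}\le\sum_{\text{blocks}}\min(\text{number honest},\,2t)+\text{total credit}.\tag{1}$$
If a voter knows only the head of a block and the head is honest, picking it earns expected credit $\delta$.

**The intended value.** For a setter, put
$$U_{\rm set}=\delta t+(1-\delta)\,\mathbb E\min(\mathrm{Bin}(t+1,\tfrac12),t).$$
For a checker, let $r=\max(0,\ t-\text{number honest in her pool})$, and call her *active* if $r\ge1$. Then $\Pr[r\ge1]=\eta$ and $\Pr[r=1]=\eta_1$.

Given a solution $f$, define the *bonus* of a literal target as $g\,\ell\,\mathbf 1[e_\ell\text{ honest}]$. Define the bonus of a coin target as $(1-\delta)\mathbf 1[\text{its block is full}]$. Let $b,b'$ be the bonuses of checker $i$, with $b'=0$ if she has one target. Put
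$$U_i(f)=\mathbb E\big[t-r+\delta r+\text{the sum of the }\min(r,2)\text{ largest of }b,b'\big].$$
Since $r$ is independent of the bonuses,
$$U_i(f)=\mathbb E[t-r+\delta r]+\eta\,\mathbb E[b+b']-\eta_1\mathbb E\min(b,b').$$

Sum this over the checkers of one term. The middle expressions add up to a constant, because each literal target is matched by its complement. For targets $\{\ell,\ell'\}$ we have $\mathbb E\min(b,b')=g\,\mathbb E[\ell\ell']/4$. For targets $\{u,\ell\}$ we have $\mathbb E\min(b,b')=g\delta\,\mathbb E[u\ell]/2$, and there are $1/(2\delta)$ such checkers.

Let $V(f)$ be the expectation of the block sum in (1), plus $U_{\rm set}$ for each setter, plus $U_i(f)$ for each checker. We have shown that
$$V(f)=V_0-\beta\,\mathbb EP,\tag{2}$$
where $V_0$ is independent of $f$ and computable in polynomial time.

**Claim 1.** $\mathrm{val}(G)\le\max_fV(f)$.

*Proof.* It suffices to consider a deterministic profile. Condition on the types $\omega$ of all the setters' spare heads. When the cell of $y$ is full, its setter's ballot is then a function of the coins in $D_y$. Set $y=1$ if that ballot contains $e_{\bar y}$, and $y=0$ otherwise. This defines a solution $f_\omega$.

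A setter whose cell has $h$ honest members *shirks* if she picks fewer than $\min(h,t)$ of them. Her other picks are worth at most $\delta$ each. So her expected credit is at most
$$U_{\rm set}-(1-\delta)\Pr[\text{she shirks}].\tag{3}$$
If she does not shirk and leaves an honest $e_\ell$ unpicked, then her cell is full and $e_\ell$ is its only unpicked member. In that case $\ell=1$ under $f_\omega$.

Now consider a checker. If she is inactive, her credit is at most $t$. If she is active, modify her credit for picking $e_\ell$ to be $\mathbf 1[\text{the cell is full and }\ell=1]$. By the preceding paragraph, this lowers her credit by at most the number of her targets whose setters shirk.

She knows all the coins and only one member of each targeted cell. Given her information and $\omega$, the expected modified credit of each option is therefore as follows.

- An honest pool member is worth $1$.
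- A literal target is worth $\gamma\,\ell\,\mathbf 1[e_\ell\text{ honest}]$, which is at most $\delta$ plus its bonus.
- A coin target is worth at most $\delta$ plus its bonus, and counts only once.
- Any other pick is worth at most $\delta$.

No bonus exceeds $1-\delta$. So her $t$ picks are worth at most the expression inside the definition of $U_i(f_\omega)$.

Her activity is independent of every setter's ballot. Hence her true expected credit is at most $U_i(f_\omega)$, plus $\eta\Pr[\text{the setter shirks}]$ for each literal target. Summed over checkers, each setter's shirking probability has coefficient at most $\eta\Gamma/\delta\le1-\delta$, and is cancelled by (3). Averaging over $\omega$ and applying (1) proves the claim. ∎

**Claim 2.** $\mathrm{val}(G)\ge V(f)-2\zeta$ for every solution $f$.

*Proof.* Use the following profile.

- Keepers divide the honest members of their block between them, omitting the head if the block is full.
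- A setter picks the honest members of her cell. If the cell is full, she omits $e_\ell$ for the literal with $\ell=1$ under $f$.
- A checker picks $t-r$ honest pool members, and then up to $r$ targets with positive bonus, largest first. For a coin target she picks the head.
- Setters and checkers spend any remaining picks on their honest spare heads.

If honest spare heads never ran out, the expected credits would be exactly $U_{\rm set}$ and $U_i(f)$. A voter has fewer than $t$ of them with probability at most $\eta^2$, and then loses at most $t\delta\le1$ in expectation. The total loss from this is at most $(2T+T/\delta)\eta^2\le T\eta^2/\delta^2$.

Inequality (1) is an equality for this profile, except when several checkers pick the same target. The overcount is at most the number of pairs of active checkers, counted once for each target they share. Its expectation is at most $(T/\delta)(\Gamma/\delta)\eta^2$. The two losses total at most
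$$\frac{2T\Gamma\eta^2}{\delta^2}\le\frac{\eta g\epsilon T}{8t}\le2\zeta.\qquad∎$$

**Conclusion.** Put $v=V_0-\beta P_0-3\zeta$. Part 1 follows from (2) and the two claims, since $\beta\epsilon T=4\zeta$. Part 2 follows from the bounds on $\eta$ and $M$.

There are at least $T$ blocks, each contributing at least $1$ to $V(f)$. As $\beta\le1/16$, we get $v\ge V(f)-2\beta T\ge7T/8\ge\zeta$.

For part 3, every candidate is known to someone by construction. Each block contributes to $V(f)$ half its size minus $\delta/2$. A setter contributes at most half the size of her cell plus $\delta t$, and her $2M$ spare blocks absorb the $\delta t$. Each of the at least $2T$ checkers contributes at most $t\le(M-1)/2$. So $V(f)\le m_0/2-T$, and $v+\zeta\le V_0\le V(f)+\beta T\le m_0/2$. ∎

### A.3 Proof of Proposition 3

Put
$$N=\lceil\max\{100,\ m_0+tn_0,\ v,\ 1/\zeta\}\rceil,\quad L=N^{20},\quad h=\lfloor Lv\rfloor,\quad k=3h,\quad w=\lfloor L\zeta/8\rfloor .$$
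Then $h\ge8w$, and $w\ge L\zeta/9\ge\max\{\alpha k,\ L/(9N)\}$.

Take $L$ disjoint copies of $G$. Add $k$ *extra* candidates known to nobody, and $k^2$ *extra* voters with $K_i=\emptyset$. Make $s_{ij}$ sharp if $j\in K_i$, and vague otherwise. We have $n\le N^{43}$ and $10^3\le\sqrt k\le N^{11}$.

Let $\xi=e^{-N^{14}}$. By Fact 5, any function with $\sum_ic_i^2\le5N^2L$ deviates from its mean by $w$ in a given direction with probability at most
$$\exp\big(-2w^2/(5N^2L)\big)\le\xi.\tag{4}$$
Call a vote by $i$ for $j$ *informed* if $j\in K_i$, and *blind* otherwise. Let $C$ be the number of honest candidates with an informed vote.

**Part 1.** Each voter reads $x_j$ as $\mathbf 1[s_{ij}>1/2]$ for $j\in K_i$. Some reading is wrong with probability at most $mn\,e^{-(mn)^2/8}\le\xi$, so up to this error we may take the readings to be exact. The voters of each copy play an optimal profile of $G$, dropping any picks they read as malicious. Extra voters give one vote each to $2h-4w$ distinct extra candidates, and the remaining extra voters abstain.

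Now $C$ is a sum of $L$ independent variables in $[0,N]$, with mean at least $h+8w$. By (4), except with probability $3\xi$, we have $C\ge h+7w$, and the number of honest extra candidates with a vote lies between $h-3w$ and $h-w$. The candidates with a vote then include at least $2h+4w$ honest ones and at most $h-w$ malicious ones.

If at most $k$ candidates have a vote, all of them are seated. Otherwise only candidates with a vote are seated. In both cases the committee has at least $2h+w\ge(\frac23+\alpha)k$ honest members. The total error probability is at most $4\xi\le2^{-\sqrt k}$.

**Part 2.** First replace every vague signal by the pure noise $\sigma_{ij}Z_{ij}$. Fix all the noise variables and all the voters' randomness, which are independent of the types. Each ballot is now a function of the types in $K_i$.

The informed votes in each copy form a profile of $G$. So $C$ is a sum of $L$ independent variables in $[0,N]$, with mean at most $h+1-8w$.

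For a set $S$ of candidates, let $\Delta(S)$ be its number of honest members minus its number of malicious members. For $0\le\theta\le n+1$, let $S_\theta$ be the set of candidates with at least $\theta$ votes, and $B_\theta\subseteq S_\theta$ the set with at least $\theta$ blind votes. Every member of $S_\theta\setminus B_\theta$ has an informed vote, so
$$\Delta(S_\theta)\le\Delta(B_\theta)+C .$$
If $\theta$ is the lowest score in the committee, then $S_{\theta+1}\subseteq\mathbb T\subseteq S_\theta$. Ties favor malicious candidates, so either $\mathbb T\setminus S_{\theta+1}$ is all malicious or $S_\theta\setminus\mathbb T$ is all honest. Hence
$$\Delta(\mathbb T)\le C+\max_\theta\Delta(B_\theta).\tag{5}$$

The blind votes for $j$ do not depend on $x_j$, so $\mathbb E\Delta(B_\theta)=0$. Changing the types in one copy changes at most $m_0$ types and adds or removes at most $2tn_0$ votes. It therefore changes $\Delta(B_\theta)$ by at most $2N$. Changing the type of an extra candidate changes it by at most $2$. Since $4N^2L+4k\le5N^2L$, inequality (4) applies.

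Thus, except with probability $(n+3)\xi$, we have $C\le h+1-7w$ and $\Delta(B_\theta)\le w$ for all $\theta$. By (5), the number of honest members is then
$$\tfrac12(k+\Delta(\mathbb T))\le2h-3w+\tfrac12<(\tfrac23-\alpha)k .$$

Finally, restore the vague signals. Given the types, the likelihood ratio of the true model to the pure-noise model has second moment at most $\exp(mn/(mn)^2)\le e$. By Cauchy–Schwarz, the true probability of seating at least $(\frac23-\alpha)k$ honest members is at most $\sqrt{e(n+3)\xi}\le2^{-\sqrt k}$. ∎

### A.4 Proofs for Sections 5.4, 5.5 and 6

**Lemma 1 (Finite Tables).** Let $S=|\mathcal E|$ and $q=4S$. Some deterministic profile that uses signals only at precision $q$ succeeds with probability at least $\mathrm{OPT}-2^{-2S}$. Any such profile is a table of $2^{\mathrm{poly}(S)}$ bits, and its success probability can be computed within $2^{-2S}$ in time $2^{\mathrm{poly}(S)}$.

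**Proof.** From a rounded signal, a voter can simulate a full one by sampling uniformly from its grid interval. The derivative of a normal density with standard deviation $\sigma$ has $L^1$ norm at most $1/\sigma$. The signal is clipped with probability at most $(1+\sigma^2)4^{-q}$. So under either type, the simulation has total variation error at most $2^{-q}/\sigma+(1+\sigma^2)4^{-q}$.

We have $2^{-S}\le\sigma\le2^S$ and $mn\le S$, so these errors sum to less than $2^{-2S}$. Apply a sufficiently near-optimal profile to the simulated signals, and fix the best value of all the randomness used.

Each voter has $2^{O(qm)}$ possible inputs. The success probability is a sum, over types and rounded signals, of $2^{\mathrm{poly}(S)}$ products of priors and normal interval probabilities. It suffices to compute each factor to $\mathrm{poly}(S)$ bits. ∎

**Proof of Theorem 1.** For membership, guess a table as in Lemma 1 and accept if its computed success probability exceeds $1/2$. For hardness, compose Propositions 1, 2 and 3. The quantities $1/\epsilon$, $v$ and $1/\zeta$ are polynomially bounded, so the composition runs in polynomial time. ∎

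**Proof of Corollary 1.** By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^{|X|})$. Theorem 1 maps its inputs to elections of size $O(|X|^a)$ for some constant $a$, with $2^{-\sqrt k}<0.01$. An estimate within $0.49$ decides the language, so any $c<1/a$ works. ∎

**Proof of Theorem 2.** Take an instance of Fact 3. The indicator that a clause is violated is a product of at most two literals. Rewriting single literals as in Section A.1 gives a penalty system with no coins and with constant $\Gamma$ and $\epsilon$. Proposition 2 gives $\zeta=\Omega(T)$ and $v\le m_0/2=O(T)$. So the margin $\zeta/(27v)$ of Proposition 3 is at least a positive constant. ∎

**Proof of Theorem 3.** *(a) implies (b).* Consider the exponential-time verifier whose input is $\mathcal E$ together with a multiple $\tau\in[0,1]$ of $2^{-2S}$. Its witness is a table, which it accepts if the computed success probability is at least $\tau$. Index the table by (voter, rounded signals, candidate), and treat ballots exceeding the cap as empty.

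By Lemma 1, some $\tau\ge\mathrm{OPT}-3\cdot2^{-2S}$ has an accepted witness. By Fact 4, one such witness is the truth table of a polynomial-size circuit. Taking $mn$ copies of that circuit gives a profile of polynomial size. It succeeds with probability at least $\mathrm{OPT}-4\cdot2^{-2S}\ge\mathrm{OPT}-2^{-S}$.

*(b) implies (c).* This is immediate.

*(c) implies (a).* Given $\mathcal L\in\mathrm{NEXP}$ and an input, form the election of Theorem 1. The prover sends a profile of the size promised by (c). The verifier simulates the election 200 times and accepts if any run succeeds. Rounded normal variables can be sampled in polynomial time with negligible error.

Up to that error, members of $\mathcal L$ are accepted with probability at least $1-0.99^{200}>0.8$, and nonmembers with probability at most $200\cdot2^{-\sqrt k}<0.1$. So $\mathrm{NEXP}=\mathrm{MA}$, and Fact 4 gives (a). ∎

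**Proof of Proposition 4.** Let the extra voters vote as in part 1 of Section A.3. When all readings are correct, every honest candidate of every copy receives a vote, by part 3 of Proposition 2. So each copy has expected coverage $m_0/2\ge v+\zeta$, whether the penalty system is good or bad. The rest of that argument applies unchanged. ∎
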